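# Lower Bounds for the Approximate Loading of Symmetric Recursive Neural Nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chandru, Dattasharma, Keerthi, Sancheti and Vinay [3] cast the loading of a recursive (Hopfield) net as a proximity problem, and attacked it with the perceptron, Gilbert's algorithm and a hybrid algorithm. We show that for symmetric weights none of these methods runs in polynomial time, even if a constant fraction of the optimal radius of direct attraction is acceptable. Let $n$ be the number of neurons and $k$ the radius requested, and suppose that radius $k+s$ is attainable, where $s\ge1$. The algorithms start from the diagonal point used in [3].

- With symmetry, the worst-case number of iterations of the perceptron and of Gilbert's algorithm is $\exp(\Theta(n/s))$, up to factors polynomial in $n$.
- With symmetry, and for $s$ above a constant, the hybrid algorithm can need $\exp(\Omega(\sqrt{n/s}))$ iterations, up to the same factors. Both lower bounds persist when the optimal radius exceeds $k$ by any prescribed constant factor.
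- Without symmetry, all three algorithms stop within $32(n/s)^2$ iterations per neuron.
- A local rule with one adaptive gain per neuron finds symmetric weights of radius $k$ in polynomially many updates, whenever symmetric weights of radius $k+1$ exist.

## 1 Introduction.

Let $y^1,\dots,y^p\in\{-1,1\}^n$ be patterns. A weight matrix $W$, with rows $w^i$, *has radius $k$* if

$$y^\mu_i\,(w^i\cdot z)>0\quad\text{for all } i,\ \mu \text{ and all bipolar } z \text{ within Hamming distance } k \text{ of } y^\mu. \tag{1.1}$$

One synchronous update then corrects any $k$ errors. Call $W$ *admissible* if it is symmetric with nonnegative diagonal. Chandru et al. [3] proved that the largest radius can be found in polynomial time by linear programming. They judged that route impractical and used iterative proximity algorithms instead. On a net of 900 neurons their hybrid algorithm took about 45 minutes without symmetry and about 16 days with it.

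We ask what these algorithms can guarantee if the demand for optimality is dropped.

**(Loading with Slack $s$)** *Given patterns for which some admissible matrix has radius $k+s$, find an admissible matrix of radius $k$.*

In the *decoupled* version symmetry is dropped, and each row is found separately. Table 1 summarizes our answers.

| Algorithm | Decoupled, upper bound | Symmetric, lower bound | Symmetric, upper bound |
|---|---|---|---|
| Perceptron | $32(n/s)^2$ | $e^{\Omega(n/s)}$ | $32n^3e^{2n/s}$ |
| Gilbert | $32(n/s)^2$ | $e^{\Omega(n/s)}$ | $32n^3e^{2n/s}$ |
| Hybrid | $32(n/s)^2$ | $e^{\Omega(\sqrt{n/s})}$ | $32n^3e^{2n/s}$ |

*Table 1: Worst-case iteration counts for at most $n$ neurons and slack $s\ge1$. Lower bounds omit a factor $n^{-O(1)}$. The last of them requires $s$ to exceed an absolute constant.*

The classical obstacle to perceptron learning is a threshold gate that needs huge weights; see Håstad [11]. The decoupled bound shows that one unit of slack removes every such single-neuron obstacle. Our lower bounds therefore come from symmetry itself. They contrast with the experiments of Davey, Adams and Hunt [4], in which symmetry did not hurt perceptron training.

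Gilbert's algorithm is a Frank–Wolfe method. Such methods have been known to converge slowly since Canon and Cullum [2]; see [1, 10] for later bounds. Those results concern the error in the objective. A loading algorithm stops at its first feasible iterate, which may come long before that error is small. Small margins and large weights do not by themselves exclude such an early stop. Our main task is to build patterns on which every iterate is infeasible until the starting point has been forgotten to exponential accuracy.

## 2 What slack guarantees.

Identify a symmetric matrix with the vector $x$ of its entries on and above the diagonal. As in [3], the set $\mathcal A_k$ consists of unit vectors of two kinds. Each inequality (1.1) gives a vector $a$ with $a\cdot x=y_i^\mu(w^i\cdot z)/\sqrt n$. Each neuron gives a vector $e_i$ with $e_i\cdot x=w^i_i$. A point $x$ is *feasible* if $a\cdot x>0$ for all $a\in\mathcal A_k$. The *margin* $\delta_k$ is the distance from the origin to the convex hull $CH(\mathcal A_k)$.

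The algorithms start at $x_0=\frac1n\sum_i e_i$, or at $e_i$ for the $i$-th decoupled problem, and stop at the first feasible iterate. Call $c\in\mathcal A_k$ *violated* at time $t$ if $c\cdot x_t\le0$.

- **Perceptron.** Set $x_{t+1}=x_t+c$ for a violated $c$.
- **Gilbert.** Let $C_t=\{c\}$ for a violated $c$, and let $x_{t+1}$ be the point of least norm in $CH(\{x_t\}\cup C_t)$.
- **Hybrid.** Do the same with a set $C_t\subset\mathcal A_k$ that has at most one vector for each pattern, at most one $e_i$, and at least one violated member.

Our bounds hold for every choice of these vectors. In particular they cover the most-violated rule of [3] with any tie-breaking. Since $\mathcal A_1\subset\mathcal A_2\subset\cdots$, they also cover the practice of raising the radius one unit at a time.

*Note.* The printed hybrid step in [3] leaves $x_t$ out of the hull. The reported implementation uses 28 points for 26 patterns, which is consistent with including it, and we do so. Without $x_t$, each new iterate has at most $p+1$ nonzero diagonal entries, and so is never feasible when $n>p+1$.

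The first lemma is standard; compare [9, 12].

LEMMA 2.1. *If $\delta_k>0$, each algorithm stops within $2/\delta_k^2$ iterations. For Gilbert's algorithm and the hybrid, $\nu_t=\|x_t\|^2$ and $D_t=\|x_{t+1}-x_t\|$ satisfy*
$$D_t^2\le\nu_t-\nu_{t+1},\qquad \nu_t\le 2/(t+2).$$

*Proof.* For the perceptron, $\|x_t\|^2\le t+1$ and $x_t/(t+1)\in CH(\mathcal A_k)$. Hence $t+1\le\delta_k^{-2}$.

For the other two, minimality gives $b\cdot x_{t+1}\ge\nu_{t+1}$ for all $b\in\{x_t\}\cup C_t$. Taking $b=x_t$ gives the first inequality. Taking a violated $b$ gives $D_t\ge\nu_{t+1}$. Thus $\nu_t\ge\nu_{t+1}(1+\nu_{t+1})$, and so $1/\nu_{t+1}\ge1/\nu_t+1/2$. Finally, $\nu_0\le1$ and $\nu_t\ge\delta_k^2$. ∎

It helps to allow real radii. Let $Z_i(r)$ be the convex hull of the sets
$$\{z\in[-1,1]^n:\ \|z-y_i^\mu y^\mu\|_1\le2r\},\qquad \mu=1,\dots,p.$$
For integer $r$, each of these sets is the convex hull of a Hamming ball. We therefore extend (1.1) by saying that $W$ has radius $r$ if $w^i\cdot z>0$ for all $i$ and all $z\in Z_i(r)$.

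Define $a(i,z)$ by $a(i,z)\cdot x=w^i\cdot z/\sqrt n$. Let $\delta_r$ be the distance from the origin to the hull of all $e_i$ and all $a(i,z)$ with $z\in Z_i(r)$. For integer $r$ this is the margin defined above.

LEMMA 2.2. *Let $z\in Z_i(r)$.*

*(i) If $z'_j=(1-\theta_j)z_j+\theta_j\zeta_j$, with $\theta_j\in[0,1]$ and $\zeta_j\in[-1,1]$, then $z'\in Z_i(r+\sum_j\theta_j)$.*

*(ii) If $z'$ is obtained by shrinking coordinates of $z$ towards zero, then $z'\in Z_i(r+\|z-z'\|_1)$.*

*(iii) Setting one coordinate of $z$ to zero gives a point of $Z_i(r+1/2)$.*

*Proof.* The map in (i) is affine, preserves the cube, and moves each point of the cube by at most $2\sum_j\theta_j$ in $\ell_1$. For (ii) and (iii), take $\zeta_j=-\operatorname{sgn}z_j$ and $\theta_j=|z_j-z'_j|/(1+|z_j|)$. ∎

THEOREM 2.1. *Let $r\ge0$ and $s>0$.*

*(a) If an admissible matrix has radius $r+s$, then $\delta_r\ge\frac14n^{-3/2}(1+1/s)^{-n}$.*

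*(b) If some matrix with nonnegative diagonal has radius $r+s$, then each decoupled problem at radius $r$ has margin at least $s/(4n)$.*

*Proof.* (a) Let $W$ be the given matrix. A point of the hull has the form
$$x=\sum_i\lambda_i\,a(i,z^i)+\sum_i\beta_ie_i,\qquad z^i\in Z_i(r),$$
with nonnegative coefficients summing to 1. If $\sum_i\lambda_i<1/4$, the trace of $x$ exceeds $1/2$, so $\|x\|\ge1/(2\sqrt n)$. Assume therefore that $\sum_i\lambda_i\ge1/4$, and number the neurons so that $\lambda_1\ge\dots\ge\lambda_n$.

Put $E=\sqrt n\,x$. Then $E_{ij}=\lambda_iz^i_j+\lambda_jz^j_i$ for $i<j$, and $E_{ii}\ge\lambda_iz^i_i$. Let
$$\Delta=\sum_{i\le j}|E_{ij}|\le n^{3/2}\|x\|,\qquad T_c=\Delta+\sum_{j>c}\lambda_j .$$

We claim that $s\lambda_c\le T_c$ for every $c\ge1$. Suppose this fails for some $c$, and shrink $z^1,\dots,z^c$ as follows.

- For $i\le c<j$, set $z^i_j$ to zero. Here $\lambda_i|z^i_j|\le|E_{ij}|+\lambda_j$.
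- For $i<j\le c$, consider the terms $\lambda_iz^i_j$ and $\lambda_jz^j_i$. Shrink those having the sign of $E_{ij}$ by a total of $|E_{ij}|$, so that the two terms sum to zero.
- For $i\le c$, set $z^i_i$ to zero if it is positive.

Each $z^i$ moves by at most $T_c/\lambda_i<s$ in $\ell_1$. The new vectors $\tilde z^i$ thus lie in $Z_i(r+s)$. By the symmetry of $W$,
$$0<\sum_{i\le c}\lambda_i\,w^i\cdot\tilde z^i=\sum_{i\le c}\lambda_iw^i_i\tilde z^i_i\le0,$$
a contradiction.

The claim gives $T_{c-1}\le(1+1/s)T_c$. Hence $1/4\le T_0\le(1+1/s)^n\Delta$.

(b) Now $x=\lambda z/\sqrt n+(1-\lambda)e_i$ with $z\in Z_i(r)$. If $\lambda<1/4$, then $\|x\|\ge1/2$, which suffices because $s<n$. Otherwise set to zero all $z_j$ with $j\ne i$, and also $z_i$ if it is positive. This moves $z$ by at most $\sqrt n\|x\|_1/\lambda\le4n\|x\|$ in $\ell_1$. The resulting vector has nonpositive inner product with $w^i$, so $4n\|x\|>s$. ∎

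Together with Lemma 2.1, this proves the upper bounds in Table 1.

## 3 A Hard Loading Problem

Fix an integer $R\ge2$. In Sections 3–5, implied constants depend only on $R$. For a sufficiently large integer $d$, put
$$K=4R,\quad L=20K,\quad M=5(2^d-1),\quad \ell=\lfloor M/L^2\rfloor\ge2,\quad m=M-\ell .$$

The net is a chain of constant-size cells. Along the first $m$ cells, symmetry will force the weights of every solution to decay geometrically. The last $\ell$ cells are too few for the weights to recover. Yet these last cells carry an approximate solution of their own, and we use it to detect the starting point inside an iterate.

**3.1 The patterns.** For a position $v\in\{1,\dots,L\}^2$, the *cross* $X(v)$ is the set of $2L-1$ positions in the row or column of $v$. Note that $u\in X(v)$ if and only if $v\in X(u)$. The *base net* has three kinds of neurons:

- *grid neurons* $(g,v)$, for $0\le g\le M$; those with a given $g$ form *cell* $g$;
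- *markers* $[g,v]$, for $1\le g\le M$;
- *labels*, in six blocks $\Lambda_0,\dots,\Lambda_5$ of $L$ neurons each.

Write $X_h(v)$ for the copy of $X(v)$ in cell $h$. For $0\le h<M$, let $Q_h(v)$ consist of $X_h(v)$, the neuron $(h+1,v)$, and, if $h-1>m$, the neuron $(h-1,v)$. For $1\le g\le M$, define
$$P_g(v)=Q_{g-1}(v)\cup\{[g,v]\},\qquad N_g(v)=\begin{cases}Q_{g+1}(v),&g\le m,\\ \emptyset,&g>m.\end{cases}$$
The neuron $(g,v)$ belongs to $P_g(v)$ and not to $N_g(v)$. The grid neurons of both sets lie in cells $g-2,\dots,g+2$.

Write $g=5(\xi-1)+b$, with $1\le b\le5$ and $1\le\xi<2^d$, and read $\xi$ in binary as a nonzero vector of $\mathbb F_2^d$. There is one pattern for each triple $(b,v,\omega)$ with $\omega\in\mathbb F_2^d$. Its neurons in state $+1$, which we call *on*, are those of $\Lambda_b$ together with, for each $\xi$ and $g=5(\xi-1)+b$, those of
$$P_g(v)\ \text{ if }\langle\xi,\omega\rangle=1,\qquad N_g(v)\ \text{ if }\langle\xi,\omega\rangle=0 .$$
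In any pattern, distinct crosses are at least three cells apart. A cell without a cross has at most one neuron on.

Finally, for an integer $B\ge1$, replace each base neuron by $B$ identical copies, and request radius $k=4B$. Call this instance $\mathcal I(R,d,B)$. It has
$$n=\Theta(MB),\qquad p=5L^22^d=\Theta(M),\qquad M=\Theta(n/k).$$

**3.2 Radius $Rk$ is attainable.** Decreasing scales are a standard way to make a symmetric net imitate an acyclic one [13]. We use scales that first fall and then rise. Let $\tau_M=1$, and define the other $\tau_g$ by the ratios
$$r_g=\frac{\tau_{g+1}}{\tau_g}=\begin{cases}1/2,&0\le g\le m,\\5/4,&m<g<M.\end{cases}$$
Put $r_M=0$. Define a symmetric matrix $V$ on the grid neurons by
$$V_{(g,v),(g,u)}=\tau_g\Big(2\cdot\mathbf 1_{u\in X(v)}-\frac{\kappa_g}{L}\Big),\qquad V_{(g,v),(g-1,u)}=\tau_g\mathbf 1_{u\in X(v)},$$
with zero entries between cells that are further apart. Here
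$$\kappa_g=(2+\mathbf 1_{g>0}+r_g)(2-1/L)-3\in(0,6).$$
Each row in cell $g$ has sum $3L\tau_g$, a positive diagonal entry, and all entries at most $2\tau_g$ in absolute value.

LEMMA 3.1. *Every base neuron $i$ has a vector $\rho^i$ of norm $O(1)$ such that $y_i(\rho^i\cdot z)\ge1$ for each base pattern $y$ and each $z$ within distance $K$ of $y$. For a grid neuron in cell $g$, one may take its row of $V$ divided by $\tau_g$. Moreover, $\mathcal I(R,d,B)$ has an admissible matrix of radius $KB=Rk$.*

*Proof.* Fix a pattern $y$ and a grid neuron $i=(g,v)$. Let $n_h$ count the neurons of $X_h(v)$ that are on. If cell $h$ holds a cross, let $\chi_h\in\{0,1,2\}$ be the number of coordinates in which its centre agrees with $v$. Otherwise let $\chi_h=0$. For nonexistent cells both numbers are zero. In all cases $|n_h-L\chi_h|\le2$.

At most $2L-1$ neurons of cell $g$ are on. Therefore
$$(Vy)_i=2\tau_g\big(L\psi-\tfrac32L+\text{err}\big),\qquad \psi=2\chi_g+\chi_{g-1}+r_g\chi_{g+1},$$
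where $|\text{err}|\le4+2+\frac52+12<21$. At most one of the three cells holds a cross, so the following cases are exhaustive.

| Cross in cell | $i$ is on iff | $\psi$ if on | $\psi$ if off |
|---|---|---|---|
| $g$ | $\chi_g\ge1$ | $\ge2$ | $0$ |
| $g-1$ | $\chi_{g-1}=2$ | $2$ | $\le1$ |
| $g+1$, with $g>m$ | $\chi_{g+1}=2$ | $5/2$ | $\le5/4$ |
| $g+1$, with $g\le m$ | never | – | $\le1$ |
| none of these | never | – | $0$ |

Thus $y_i(Vy)_i\ge2\tau_g(L/4-21)$. Each flip costs at most $4\tau_g$. After $K\ge8$ flips, at least $2\tau_g(3K-21)\ge\tau_g$ remains.

For a label, take the indicator vector of its block.

For the marker $[g,v]$ with $g\equiv b \pmod 5$, $1\le b\le 5$, put weight 1 on $X_{g-1}(v)\cup\Lambda_b$ and weight 2 on $\Lambda_0$, which is always off. If $c$ neurons of weight 1 are on, the inner product with $y$ is $2c-5L+1$. We have $c=3L-1$ when the marker is on and $c\le2L$ otherwise. After $K$ flips the signed value is at least $L-1-4K\ge1$.

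Now take $V$ on the grid and an all-ones matrix on each label block. Add the marker rows and their transposes, multiplied by a sufficiently small positive number. No marker reads a marker, so this admissible matrix has radius $K$ on the base net.

Replace each entry by a constant $B\times B$ block. If $z$ is within distance $KB$ of a pattern, then the vector of its averages over the copies lies in the convex hull of the base ball of radius $K$. The new matrix therefore has radius $KB$. ∎

**3.3 Every solution is tiny on the last cells.**

LEMMA 3.2. *Let $U$ be a symmetric matrix of radius 4 on the base net, with entries at most $H$ in absolute value. If $g>m$ and $|h-g|\le1$, then*
$$|U_{(g,v),(h,u)}|\le4L^4He^{-M/(8L)}\quad\text{for all }u,v.$$
*Some of these entries are nonzero.*

*Proof.* Fix $(g,v)$ with $g=5(\xi-1)+b\ge1$. Let $w$ be its row, and write $w(S)=\sum_{j\in S}w_j$. Put $F=X_{g-1}(v)$. Put $F'=X_{g+1}(v)$ if $g\le m$, and $F'=\emptyset$ otherwise. We claim that
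$$w(S)>w(S') \tag{3.1}$$
whenever $S$ and $S'$ lie in cells $g-1,g,g+1$ and differ from $F$ and $F'$, respectively, in at most one element.

In each pattern $(b,v,\omega)$ with $\langle\xi,\omega\rangle=1$, replace $P_g(v)$ by $S$. This takes at most four flips, so the inner product with $w$ is positive. In each such pattern with $\langle\xi,\omega\rangle=0$, replace $N_g(v)$ by $S'$. This takes at most two flips, so the inner product is negative.

Average over each of these two halves of $\mathbb F_2^d$. For $\xi'\ne\xi$, the bit $\langle\xi',\omega\rangle$ is balanced on both halves. All other contributions therefore cancel, and the two averages differ by $2(w(S)-w(S'))$. This proves (3.1).

Let $\Gamma_g$ be the sum of $w(X_{g-1}(v))$ over the rows of cell $g$. By the symmetry of $U$, the sum of $w(X_{g+1}(v))$ over the same rows is $\Gamma_{g+1}$.

*Case $g\le m$.* Take $S=F\setminus\{j\}$ and $S'=F'$. Average over $j\in F$ and sum over $v$. This gives $\Gamma_{g+1}<\big(1-\frac1{2L-1}\big)\Gamma_g$. Since $\Gamma_1\le2L^3H$ and $m\ge M/2$,
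$$\Gamma_{m+1}\le2L^3He^{-M/(4L)}.$$

*Case $g>m$.* Take $S=F$. The choice $S'=\emptyset$ gives $w(F)>0$, which proves the last assertion of the lemma. The choice $S'=\{j\}$ gives $w_j<w(F)$ for every $j$ in the three cells. Hence $\Gamma_{g+1}\le2L\Gamma_g$ when $g<M$.

For $j\notin F$, the choice $S=F\cup\{j\}$, $S'=\emptyset$ gives $w_j>-w(F)$. For $j\in F$, we have $w_j=w(F)-w(F\setminus\{j\})\ge-2Lw(F)$. Consequently
$$|w_j|\le2Lw(F)\le2L\Gamma_g\le2L\,(2L)^{\ell}\,\Gamma_{m+1}.$$
Finally, $(2L)^\ell\le e^{M/(8L)}$, because $\ell\le M/L^2$ and $L\ge160$. ∎

**3.4 The starting point must be forgotten.**

LEMMA 3.3. *There is an $\varepsilon=O(n^3)e^{-\Omega(M)}$ with the following property. If*
$$x=\lambda x_0+(1-\lambda)x',\qquad \lambda\in[0,1],\quad x'\in CH(\mathcal A_k),$$
*is feasible for $\mathcal I(R,d,B)$, then $\lambda\le\varepsilon$.*

*Proof.* Let $G$ agree with $V$ on entries having at least one index in a cell beyond $m$, and be zero elsewhere. Replace each entry of $G$ by a constant $B\times B$ block, and then halve the diagonal. Let $f$ be the vector representing the resulting matrix. We make three estimates.

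First, the diagonal of $f$ is nonnegative, and cell $M$ alone contributes at least 1 to its trace. Hence $f\cdot x_0\ge1/n$.

Second, every $a\in\mathcal A_k$ satisfies
$$f\cdot a\ge-\sqrt n\,\tau_{m+1}=-\sqrt n\,(4/5)^{\ell-1}.$$
This is clear for $a=e_i$. For a row in a cell $g>m$, Lemma 3.1 makes the left side of (1.1) at least $B\tau_g$ before the halving, and the halving costs at most $\tau_g$. A row in cell $m$ has entries at most $\tau_{m+1}$ in absolute value. All other rows vanish.

Third, sum the matrix of $x$ over $B\times B$ blocks to obtain a symmetric base matrix $U$. Since $x$ is feasible, $U$ has radius 4. Since $\|x\|\le1$, its entries are at most $B^2$ in absolute value. The halving of the diagonal gives $f\cdot x=\frac12\sum_{i,j}G_{ij}U_{ij}$. The matrix $G$ has $O(M)$ nonzero entries, each at most 2 in absolute value, and Lemma 3.2 applies at all of them. So $f\cdot x\le O(n^2)e^{-M/(8L)}$.

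Combining the estimates,
$$\lambda/n-\sqrt n\,(4/5)^{\ell-1}\le f\cdot x\le O(n^2)e^{-M/(8L)}.$$
Since $\ell=\Theta(M)$, the lemma follows. ∎

## 4 Lower bounds for the proximity algorithms.

Let $T$ be the number of iterations on $\mathcal I(R,d,B)$. The point $x_0$ is infeasible, so $T\ge1$.

**4.1 Perceptron Algorithm.** The point $x_T/(T+1)$ has the form in Lemma 3.3, with $\lambda=1/(T+1)$. Hence $T+1\ge1/\varepsilon$. The proof of Lemma 2.1 gives $T+1\le\delta_k^{-2}$, so also $\delta_k^2\le\varepsilon$.

**4.2 Gilbert's Algorithm.** The next lemma rests on the idea of Canon and Cullum [2]: short steps remove the weight of an early point only slowly. We need a finite-time form that allows several new vectors in each step.

LEMMA 4.1. *Consider $T\ge1$ steps of Gilbert's algorithm or the hybrid, with $\delta_k>0$. Suppose that every $CH(C_t)$ is at distance at least $\sigma$ from the origin, and that $\|x_0\|\le\sigma/4$. Then $x_T=\lambda x_0+(1-\lambda)x'$, with $x'\in CH(\mathcal A_k)$ and*
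$$\lambda\ge(2T)^{-4/\sigma}.$$

*Proof.* Write $x_{t+1}=(1-\eta_t)x_t+\eta_tq_t$ with $q_t\in CH(C_t)$, and take $\lambda=\prod_{t<T}(1-\eta_t)$. The norms of the iterates do not increase, so $\|q_t-x_t\|\ge3\sigma/4$. Also $D_t\le\|x_t\|\le\sigma/4$. Thus $\eta_t\le4D_t/(3\sigma)\le1/3$.

By Lemma 2.1 and the Cauchy–Schwarz inequality,
$$\sum_{t=2^j-1}^{2^{j+1}-2}D_t\le\big(2^j\nu_{2^j-1}\big)^{1/2}\le\sqrt2,$$
where the last such block is cut off at $T-1$. At most $\log_2(2T)$ blocks are needed. Hence $\sum_{t<T}\eta_t\le(2/\sigma)\log_2(2T)$. Now use $1-\eta\ge4^{-\eta}$, which holds for $0\le\eta\le1/2$. ∎

For Gilbert's algorithm we may take $\sigma=1$, since $\|x_0\|=n^{-1/2}\le1/4$. Lemma 3.3 then gives $2T\ge\varepsilon^{-1/4}$. We have proved all but the last clause of the following theorem. That clause follows by applying Lemma 3.2 to the block sums of an integer matrix.

THEOREM 4.1. *Fix $R\ge2$. For all sufficiently large $d$ and all $B\ge1$, the instance $\mathcal I(R,d,B)$, with $k=4B$, has $\Theta(n/k)$ patterns and an admissible matrix of radius $Rk$. Started at $x_0$, the perceptron and Gilbert's algorithm each need at least*
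$$n^{-O(1)}e^{\Omega(n/k)}$$
*iterations to reach radius $k$. The same lower bound holds for $1/\delta_k$, and for the largest absolute entry of any symmetric integer matrix of radius $k$.*

Given a slack $s\ge1$, take $R=2$, $B=\lceil s/4\rceil$, and $d$ as large as the number of neurons permits. Radius $k+s$ is then attainable and $k=\Theta(s)$. So the exponent in Theorem 2.1(a) is optimal up to a constant factor, and the first two rows of Table 1 follow.

## 5 The Hybrid Algorithm

The hybrid can combine many constraints into a short vector, so $\sigma$ may be small. A bound of order $1/M$ would give nothing in Lemma 4.1. The markers and the indexing by $\mathbb F_2^d$ were included to obtain a better one.

LEMMA 5.1. *There are constants $c_0>0$ and $B_0$ such that the following holds in $\mathcal I(R,d,B)$ for $B\ge B_0$. If $C\subset\mathcal A_k$ has at most one vector for each pattern and at most one $e_l$, then every $q\in CH(C)$ satisfies $\|q\|^2\ge c_0/M$.*

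*Proof.* Write
$$q=\alpha_0e_l+\sum_\mu\alpha_\mu\,a(i_\mu,\,y^\mu_{i_\mu}z^\mu)$$
as a convex combination, where $z^\mu$ is within distance $k$ of $y^\mu$. For each neuron $i$, put
$$\lambda_i=\sum_{\mu:\,i_\mu=i}\alpha_\mu,\qquad u^i=\frac1{\sqrt n}\sum_{\mu:\,i_\mu=i}\alpha_\mu y^\mu_iz^\mu ,$$
and let $\|u\|^2=\sum_i\|u^i\|^2$. Since $|u^i_j|\le\lambda_i/\sqrt n$,
$$\|q\|^2=\|u\|^2+\sum_{i\ne j}u^i_ju^j_i+2\alpha_0u^l_l+\alpha_0^2\ \ge\ \|u\|^2+\frac{\alpha_0^2}2-\frac3n. \tag{5.1}$$
We shall show that $\sum_\mu\alpha_\mu=O(\sqrt M)\|u\|$.

Take the vector that Lemma 3.1 provides for the base neuron of $i$, and repeat each entry $B$ times. It has norm $O(\sqrt B)$, and its inner product with $u^i$ is at least $\lambda_iB/\sqrt n$. Therefore
$$\lambda_i=O(\sqrt M)\,\|u^i\|. \tag{5.2}$$
Let $\bar u^i$ be defined like $u^i$, with $y^\mu$ in place of $z^\mu$. Then $\|\bar u^i-u^i\|\le2\lambda_i\sqrt{k/n}$. By (5.2), $\|\bar u^i\|=O(\|u^i\|)$.

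Fix $i$ and a pair $(b,v)$. Let $\gamma_\mu=\alpha_\mu y_i^\mu$ if $i_\mu=i$, and $\gamma_\mu=0$ otherwise. Define $\varphi$ on $\mathbb F_2^d$ by $\varphi(\omega)=\gamma_{(b,v,\omega)}$ for $\omega\ne0$. Let $\varphi(0)$ be the sum of all the remaining $\gamma_\mu$, including those of other pairs.

Consider the marker $[g,v]$ with $g=5(\xi-1)+b$. Pattern $(b,v,\omega)$ has value $-(-1)^{\langle\xi,\omega\rangle}$ there, and every pattern of another pair has value $-1$. So at each of the $B$ copies of this marker, the entry of $\sqrt n\,\bar u^i$ is $-\hat\varphi(\xi)$, where
$$\hat\varphi(\xi)=\sum_\omega(-1)^{\langle\xi,\omega\rangle}\varphi(\omega).$$
Also $|\hat\varphi(0)|\le\lambda_i$. Parseval's identity now gives
$$2^d\sum_{\omega\ne0}\gamma_{(b,v,\omega)}^2\le\sum_{\xi\in\mathbb F_2^d}\hat\varphi(\xi)^2\le\lambda_i^2+\frac nB\|\bar u^i\|^2=O(M)\|u^i\|^2 .$$

Sum over $i$ and over the $5L^2$ pairs $(b,v)$. Since $2^d=\Theta(M)$, the patterns with $\omega\ne0$ satisfy $\sum\alpha_\mu^2=O(\|u\|^2)$. There are $O(M)$ of them, so their total weight is $O(\sqrt M)\|u\|$. By (5.2), the same bound holds for the $5L^2$ patterns with $\omega=0$.

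Thus $1\le\alpha_0+O(\sqrt M)\|u\|$, and so $\|u\|^2+\alpha_0^2/2=\Omega(1/M)$. Since $n\ge BM$, the term $3/n$ in (5.1) is at most half of this once $B$ exceeds a constant. ∎

Take $\sigma=\sqrt{c_0/M}\le1$, and enlarge $B_0$ so that $\|x_0\|=n^{-1/2}\le\sigma/4$. Lemmas 3.3 and 4.1 give $2T\ge\varepsilon^{-\sigma/4}$. With Theorem 2.1(b) and Lemma 2.1, this yields the following.

THEOREM 5.1. *Fix $R\ge2$. For all sufficiently large $d$ and all $B\ge B_0(R)$, the hybrid algorithm started at $x_0$ needs at least*
$$n^{-O(1)}e^{\Omega(\sqrt{n/k})}$$
*iterations to reach radius $k=4B$ on $\mathcal I(R,d,B)$, although an admissible matrix of radius $Rk$ exists. On the same patterns with symmetry dropped, it needs at most $32(n/k)^2$ iterations per neuron.*

*Notes.*

(i) The experiments in [3] also allow thresholds, and the lower bounds survive this change. A threshold cancels in the proof of (3.1). We give $f$ zero threshold coordinates, and ignore those coordinates in Lemma 5.1.

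(ii) We do not know whether the true exponent for the hybrid is $\sqrt{n/s}$, $n/s$, or something between.

(iii) Wolfe's algorithm can discard its starting point, so our argument does not apply to it. For an exponential example on general polytopes, under a different insertion rule, see [5].

## 6 Neural Implementation.

Chandru et al. close by asking for a version of the hybrid that enforces symmetry by local computations. Theorem 5.1 shows that a faithful local simulation would be slow in the worst case. Gardner's symmetric perceptron updates [8] are already local, but Theorem 4.1 applies to the perceptron.

We give a different local rule, which is polynomial given one unit of slack. Rescaling is a known cure for small margins [7], and coordinate-wise step sizes are also familiar [6]. Here one scale per neuron is enough.

Each neuron keeps a gain $\lambda_i$. Each synapse $\{i,j\}$, $i\ne j$, keeps an accumulator $J_{ij}=J_{ji}$. The weights are
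$$w^i_j=J_{ij}/\max(\lambda_i,\lambda_j)^2,\qquad w^i_i=0 .$$

0. Set every $\lambda_i=1$ and every $J_{ij}=0$. Let $\eta=1/(448n^5)$.

1. Choose any neuron $i$ that violates (1.1), say at pattern $y$ and input $z$. If there is none, stop.

2. Add $\eta\lambda_iy_iz_j$ to $J_{ij}$ for every $j\ne i$. Then multiply $\lambda_i$ by $1+\eta$ and go to 1.

Neurons act one at a time, in any order. A neuron can test its own inequalities with the greedy separation procedure of [3]. A synapse uses only data from its two ends.

THEOREM 6.1. *If an admissible matrix of radius $k+1$ exists, the rule stops after fewer than $3136\,n^7$ updates, with an admissible matrix of radius $k$.*

*Proof.* Theorem 2.1(a), with $r=k+3/4$ and $s=1/4$, gives
$$\delta:=\delta_{k+3/4}\ge5^{-n}/(4n^{3/2}).$$
Normalize the nearest point of the corresponding hull to unit length. Its rows have inner product at least $\sqrt n\,\delta$ with every point of the respective sets $Z_i(k+3/4)$. Set its diagonal to zero, and call the resulting rows $h^i$.

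By Lemma 2.2(iii), $h^i\cdot z\ge\sqrt n\,\delta$ on $Z_i(k+1/4)$. In particular, $H_i=\|h^i\|_1$ lies between $\sqrt n\,\delta$ and $\sqrt n$. Lemma 2.2(i), with $\theta_j=1/(4n)$ and $\zeta=-\operatorname{sgn}h^i$, now gives
$$h^i\cdot z\ge H_i/(4n)\qquad\text{for } z\in Z_i(k).$$
An update at $i$ raises $\lambda_i$ by $\eta\lambda_i$. Hence, at all times,
$$\sum_{i<j}h^i_jJ_{ij}\ge\frac1{4n}\sum_i(\lambda_i-1)H_i. \tag{6.1}$$

Let $\Phi=\sum_{i<j}J_{ij}^2/\max(\lambda_i,\lambda_j)^2$. Changing the accumulators in step 2 raises $\Phi$ by at most
$$2\eta\lambda_i\,y_i(w^i\cdot z)+n\eta^2\le n\eta^2 .$$
Raising the gain cannot increase $\Phi$.

Suppose that $T=3136\,n^7$ updates occur. Then $\Phi\le n\eta^2T=1/(64n^2)$, so $|J_{ij}|\le(\lambda_i+\lambda_j)/(8n)$. The left side of (6.1) is therefore at most $\frac1{8n}\sum_i\lambda_iH_i$. It follows that $\sum_i\lambda_iH_i\le2\sum_iH_i$, and so
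$$\max_i\lambda_i\le2n/\delta\le8n^{5/2}5^n<2^{7n}.$$
But some neuron has made at least $T/n$ updates. Its gain is at least $(1+\eta)^{T/n}\ge2^{\eta T/n}=2^{7n}$, a contradiction. ∎

The exponent 7 has not been optimized. We leave open whether a rule of this kind can reach the exact optimal radius in polynomially many updates.
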